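# Missing Hermite Modes and the Exact Geometric Rates of the Gaussian Blahut–Arimoto Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine every geometric rate at which the Blahut–Arimoto (BA) iteration can approach the optimal reproduction law of the source $\mathcal N(0,\sigma^2I_d)$, under squared error and at inverse temperature $\beta>1/(2\sigma^2)$. Put $\alpha=1-1/(2\beta\sigma^2)$. The linearised iteration multiplies Hermite polynomials of degree $k$ by $1-\alpha^k$. The nonlinear iteration realises only part of this spectrum.

(i) Every non-stationary trajectory that converges geometrically does so along a Hermite polynomial of a single degree $k$. (ii) If $k\ge3$, the leading form of this polynomial is nonpositive, so no initial law produces the rates $1-\alpha^3,1-\alpha^5,\dots$ (iii) The degree is at most two exactly when the initial law is Gaussian. (iv) Every even degree $k\ge4$ occurs, from initial laws arbitrarily close to the optimum. The asymptotic Kullback–Leibler (KL) convergence factors in $(0,1)$ are therefore precisely $(1-\alpha^k)^2$ for $k=1,2,4,6,\dots$ (v) The restriction disappears under damping: with any step size in $(0,1)$, every Hermite direction occurs, with either sign.

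## I. Introduction

The BA algorithm [1], [2] is the standard method for computing rate-distortion functions. On a finite alphabet, its speed near a non-degenerate interior fixed point $q^*$ is governed by a matrix. Wang [3] writes the Jacobian as $I-\mathcal G$, where $\mathcal G$ is the *relaxation kernel*, and obtains the local KL factor $(1-\lambda_*)^2$ from the smallest eigenvalue $\lambda_*$ of $\mathcal G$. The same paper carries this picture over to the Gaussian source, where Hermite polynomials diagonalise $\mathcal G$.

Two questions decide how far such a theory can go. Does an eigenvalue account for every geometrically convergent trajectory? Does every eigenvalue belong to some trajectory? For the Gaussian source we show that the answers are yes and no.

The obstruction lies in the tails. If $u_n=\log(dq_n/dq^*)$, one BA step satisfies an inequality of the form

$$u_n(y)\ \gtrsim\ u_{n+1}(y)+u_n(\alpha y)$$

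at every distance from the origin. Lemma 5 gives the precise statement. A positive error of degree $k$ in the bulk is thereby carried to infinity without losing its degree. For $k\ge3$, no probability law can have such a tail.

### A. Main Contributions

The source is $\mathcal N(0,\sigma^2I_d)$ with $d\ge1$, the distortion is $|x-\hat x|^2$, and $\beta>1/(2\sigma^2)$. Write

$$\alpha=1-\frac1{2\beta\sigma^2},\qquad \mu_k=1-\alpha^k .$$

In (i)–(iii), $q_0\ne q^*$ is any probability measure whose BA trajectory converges geometrically to $q^*$. Geometric decay of the total variation distance, of either KL divergence, or of the free-energy gap suffices. No density or moment assumption is made.

**(i) A single profile** (Theorems 11 and 14). There are $k\ge1$ and a nonzero element $H$ of the Hermite space of degree $k$ such that $\mu_k^{-n}u_n\to H$ in $L^2(q^*)$ and

$$D_{\rm KL}(q^*\|q_n)\sim\tfrac12\|H\|_2^2\,\mu_k^{2n}.$$

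**(ii) Selection rule** (Theorem 13). If $k\ge3$, the top-degree homogeneous part of $H$ is nonpositive. In particular, $k$ is even.

**(iii) Gaussian rigidity** (Theorem 14). One has $k\le2$ if and only if $q_0$ is Gaussian.

**(iv) Realisation** (Theorem 16 and Corollary 17). For even $k\ge4$, every Hermite direction with negative definite leading form occurs. Consequently the lower bound

$$\limsup_{n\to\infty}D_{\rm KL}(q^*\|q_n)^{1/n}\ \ge\ (1-\alpha^4)^2,$$

valid for every non-Gaussian $q_0$, is attained. No factor below one holds throughout a KL neighbourhood of $q^*$.

**(v) Damping** (Theorem 16). For $0<\tau<1$, the iteration $q\mapsto q+\tau(\mathcal Tq-q)$, where $\mathcal T$ is the BA operator, realises every Hermite direction of every degree $k\ge1$ at rate $1-\tau\alpha^k$.

### B. Relation to Prior Work

*The Gaussian relaxation kernel.* The closest work is [3, Section IX]. It assigns the eigenvalues $\alpha^k$ to the Jacobian and $1-\alpha^k$ to $\mathcal G$, and deduces the gap $\lambda_*=1/(2\beta\sigma^2)$. These values are used again in [4]. The two lists must be interchanged, and the gap is zero (Proposition 1). This correction is Mehler's classical formula, and we claim no novelty for it. It does not affect the finite-alphabet linearisation in [3]. Our results concern which members of the corrected spectrum the nonlinear iteration attains.

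*Convergence of BA and EM.* Csiszár and Tusnády [5] and Hayashi [6] analyse convergence through alternating minimisation. Nakagawa et al. [7] separate exponential from $O(1/n)$ behaviour for finite channels, and Douc and Le Corff [8] relate asymptotic rates to linearisations in finite dimension. The BA map is also the EM update for a mixing distribution, and its damped form is the Fisher–Rao descent of Yan, Wang and Rigollet [9]. We know of no earlier classification of the geometric rates for the Gaussian source.

*Hermite profiles in parabolic equations.* Herrero and Velázquez [10] classified blow-up for one-dimensional semilinear heat equations by Hermite polynomials of even degree and fixed sign. Bricmont and Kupiainen [11] constructed such profiles. We follow the same broad plan: identify a dominant mode, extend it to large distances, and construct solutions by adjusting finitely many modes. The estimates required for the nonlocal BA map are proved here. We also use the Lyapunov–Perron method, an inequality of Doeblin–Fortet type, and the standard uniqueness argument for Schrödinger couplings [12].

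### C. Organisation

Section II fixes notation. Section III collects estimates for one step, and Section IV turns them into global bounds along a trajectory. Section V proves the profile theorem and the selection rule. Section VI treats Gaussian rigidity, Section VII the attainable rates, and Section VIII concludes. Appendices A and B contain the proofs of rigidity and realisation.

## II. Setup

We first rescale so that the source and the optimum are the same measure. A BA step then consists of two applications of one Gaussian operator.

### A. The Normalised BA Operator

The optimum is $q^*=\mathcal N(0,\alpha\sigma^2I_d)$. Divide the source variable by $\sigma$ and the reproduction variable by $\sigma\sqrt\alpha$. Both laws become $\gamma=\mathcal N(0,I_d)$. Put

$$\rho=\sqrt\alpha,\qquad D=1-\alpha,\qquad \theta=\frac{1+\alpha}2,\qquad \langle y\rangle=1+|y|.$$

With $Z\sim\gamma$, let $Pf(x)=\mathbb E f(\rho x+\sqrt D Z)$. Its kernel with respect to $\gamma$ is

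$$M(x,y)=D^{-d/2}\exp\Big(-\frac{\alpha|x|^2-2\rho\,x\cdot y+\alpha|y|^2}{2D}\Big).$$

The BA operator is

$$\mathcal Tq=g_q\,q,\qquad g_q=P(1/h_q),\qquad h_q(x)=\int M(x,y)\,q(dy).$$

It sends every nonzero finite measure to a probability measure. In logarithmic coordinates,

$$\mathcal T(e^u\gamma)=e^{u-\Phi(u)}\gamma,\qquad \Phi(u)=-\log P\big(1/Pe^u\big).\tag{1}$$

We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, and $\|w\|_{(m)}=\sup_y|w(y)|/\langle y\rangle^m$. The closed ball with centre $y$ and radius $R$ is $B(y,R)$, and $B_R=B(0,R)$. Positive constants $c,C$ may change from line to line. They do not depend on time indices, points or radii unless this is indicated.

### B. The Hermite Spectrum

Acting on relative perturbations, the relaxation kernel is

$$\mathcal G=P^2,\qquad \mathcal Gf(y)=\mathbb Ef\big(\alpha y+\sqrt{1-\alpha^2}\,Z\big).$$

Let $\mathcal H_k$ be the space of polynomials of degree at most $k$ that are orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $k$. For $H\in\mathcal H_k$, the *leading form* $H^{\rm top}$ is its homogeneous part of degree $k$.

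**Proposition 1** (Linear spectrum). *The linearisation of $\mathcal T$ at $\gamma$ is $I-\mathcal G$. On $\mathcal H_k$ one has $\mathcal G=\alpha^k$ and $I-\mathcal G=\mu_k$.*

*Proof.* If $q=(1+\varepsilon f)\gamma$ with $f$ bounded, then $h_q=1+\varepsilon Pf$ and $g_q=1-\varepsilon\mathcal Gf+O(\varepsilon^2)$. By Mehler's formula [13], $L^2(\gamma)=\bigoplus_k\mathcal H_k$ and $P=\rho^k$ on $\mathcal H_k$. ∎

**Lemma 2** (Gaussian trajectories). *If $q_0\ne\gamma$ is a non-degenerate Gaussian law, then every iterate $q_n=e^{u_n}\gamma$ is Gaussian, and $\|u_n\|_2^{1/n}$ tends to $\mu_1$ or $\mu_2$.*

*Proof.* After a rotation the coordinates evolve independently. In one coordinate, write $u=-\kappa y^2/2+by+\text{const}$ with $\kappa>-1$. Completing the square twice in (1) gives

$$\kappa'=\kappa\Big(1-\frac{\alpha^2}{1+D^2\kappa}\Big),\qquad b'=b\Big(1-\frac{\alpha}{1+D^2\kappa}\Big).$$

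Both factors lie in $(0,1)$, because $1-D^2>\alpha$. Hence $\kappa_n\to0$ monotonically, and the factors tend to $\mu_2$ and $\mu_1$. ∎

In particular, $\mathcal T\mathcal N(b,I_d)=\mathcal N((1-\alpha)b,I_d)$, which confirms the assignment of eigenvalues in Proposition 1.

### C. Geometric Convergence and Profiles

**Definition 3.** A trajectory $q_{n+1}=\mathcal Tq_n$ of probability measures *converges geometrically* if $\|h_{q_n}-1\|_1=O(e^{-cn})$ for some $c>0$. It has *profile* $H\in\mathcal H_k\setminus\{0\}$, $k\ge1$, if $q_n=e^{u_n}\gamma$ and

$$\|u_n-\mu_k^nH\|_2=O(\nu^n)\quad\text{for some }\nu<\mu_k.\tag{2}$$

The measure $h_q\gamma$ is the law of $\rho Y+\sqrt DZ$ for an independent $Y\sim q$. By data processing and Pinsker's inequality, geometric decay of the total variation distance or of either KL divergence implies geometric convergence. So does geometric decay of the gap in the free energy $F(q)=-\mathbb E\log\int e^{-\beta|X-\hat x|^2}q(d\hat x)$, since that gap equals $D_{\rm KL}(\gamma\|h_q\gamma)$.

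## III. One-Step Estimates

The map $\Phi$ behaves differently from above and from below. Distant mass can make $\Phi(u)(y)$ large, whereas a lower bound needs only the values of $u$ near $\alpha y$.

We begin with two upper bounds. Jensen's inequality gives

$$\Phi(u)\le\log\mathcal Ge^u\le\sup u.\tag{3}$$

The kernel of $\mathcal G$ with respect to $\gamma$ is $M$ with $(\rho,\alpha,D)$ replaced by $(\alpha,\alpha^2,1-\alpha^2)$. It is at most $Ce^{-cR^2}$ when $|y|\le\alpha R/4$ and $|y'|>R$. Thus, if $\int e^u d\gamma=1$,

$$\mathcal G(e^u\mathbf 1_{B_R^c})(y)\le Ce^{-cR^2}\qquad(|y|\le\alpha R/4).\tag{4}$$

**Lemma 4** (Kernel bounds). *Suppose $q(\mathbb R^d)\le2$ and $q(B_r)\ge1/r$. With constants depending only on $r,\alpha,d$,*

$$\frac{M(x,y)}{h_q(x)}\le C\exp\Big(C\langle y\rangle|x|-\frac{\alpha|y|^2}{2D}\Big),\tag{5}$$

$$|\log g_q(y)|\le C\langle y\rangle^2,\qquad (\mathcal Tq)(B_R^c)\le Ce^{-cR^2}.$$

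*The functions $\log g_q$ are locally Lipschitz, uniformly over such $q$.*

*Proof.* Integrating over $B_r$ gives $h_q(x)\ge c\exp(-\alpha|x|^2/(2D)-C|x|)$, which proves (5). Integrating (5) against $\gamma(dx)$ bounds $g_q$ above. The lower bound follows by restricting to $|x|\le1$, where $h_q\le C$. Since $\nabla_yM=M(\rho x-\alpha y)/D$, (5) also gives the Lipschitz bound.

Finally, $\int_{B_R^c}M(x,y)q(dy)/h_q(x)$ is at most one for all $x$. By (5) it is at most $Ce^{-cR^2}$ for $|x|\le cR$. Integrate in $x$. ∎

**Lemma 5** (One-sided locality). *Let $e^u\in L^1(\gamma)$, $\ell\ge1$, and $B=B(\alpha y,\ell)$. Then*

$$\text{(a)}\quad\Phi(u)(y)\ge\log\int_Be^{u(y')}dy'-C_\ell,\qquad\qquad\text{(b)}\quad\Phi(u)(y)\ge\inf_Bu-Ce^{-c\ell^2}.$$

*Proof.* Let $\varphi_D$ be the density of $\mathcal N(0,DI_d)$. Then

$$Pe^u(\rho y+\sqrt Dz)=\int e^{u(\alpha y+\xi)}\varphi_D(\xi-\rho\sqrt Dz)\,d\xi,$$

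and $e^{-\Phi(u)(y)}$ is the $\gamma(dz)$-average of the reciprocal. For $|\xi|\le\ell$,

$$\varphi_D(\xi-\rho\sqrt Dz)\ge c_\ell\exp(-\alpha|z|^2/2-C_\ell|z|).$$

The reciprocal of the right side lies in $L^p(\gamma)$ for $1\le p<1/\alpha$. This proves (a).

For (b), put $\pi_\ell(z)=\int_{B_\ell}\varphi_D(\xi-\rho\sqrt Dz)\,d\xi$. We have $1/\pi_\ell-1\le(1-\pi_\ell)/\pi_1$ and

$$\mathbb E(1-\pi_\ell(Z))=\mathbb P\big(\sqrt{1-\alpha^2}\,|Z|>\ell\big)\le Ce^{-c\ell^2}.$$

Since $1/\pi_1\in L^p(\gamma)$ for some $p>1$, Hölder's inequality gives

$$\mathbb E[1/\pi_\ell(Z)]\le1+Ce^{-c\ell^2}.\tag{6}$$

This proves (b). ∎

**Lemma 6** (Local linearisation). *Let $e^u\in L^1(\gamma)$, and suppose $|u|\le1$ on $B_R$, where $R\ge1/D$. Put $\tilde u=u\mathbf 1_{B_R}$. On $B_R$,*

$$|\Phi(u)-\mathcal G\tilde u|\le\mathcal G(\tilde u^2)+\mathcal G(e^u\mathbf 1_{B_R^c})+Ce^{-cR^2}.$$

*Proof.* We use $e^s\le1+s+s^2$ for $|s|\le1$. The upper bound follows from (3) and $\log s\le s-1$.

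For the lower bound, put $\pi=P\mathbf 1_{B_R}$ and $a=P(e^{-u}\mathbf 1_{B_R})$, so that $a\le e\pi$. By Cauchy–Schwarz,

$$1/Pe^u\le a/\pi^2\le Pe^{-\tilde u}+2e(1/\pi-1).$$

If $|y|\le R$, then $B(\alpha y,DR)\subset B_R$. Applying $P$ and using (6) gives $e^{-\Phi(u)}\le\mathcal Ge^{-\tilde u}+Ce^{-cR^2}$ at $y$. Conclude with $\Phi\ge1-e^{-\Phi}$. ∎

**Lemma 7** (Weighted smoothing). *For $m,\varepsilon>0$,*

$$\|\mathcal Gw\|_{(m)}\le(\alpha^m+\varepsilon)\|w\|_{(m)}+C_{m,\varepsilon}\|w\|_2.$$

*Proof.* As $|y|\to\infty$, $\mathcal G(\langle\cdot\rangle^m)(y)/\langle y\rangle^m\to\alpha^m$. This gives the bound outside a large ball. Inside it, apply Cauchy–Schwarz to the kernel of $\mathcal G$. ∎

## IV. Global Control of a Trajectory

In Sections IV and V, $(q_n)$ is a geometrically convergent trajectory, constants may depend on it, and $\Phi_n=-\log g_{q_n}$. The hypothesis directly controls only the region $|y|\le c\sqrt n$. We extend that control to the whole space.

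**Lemma 8** (Tail series). *One has $|\Phi_n(y)|\le C\langle y\rangle^2$ everywhere, and $|\Phi_n(y)|\le Ce^{-cn}$ for $|y|\le c\sqrt n$. Moreover,*

$$q_n=e^{u_n}\gamma,\qquad u_n=\sum_{j\ge n}\Phi_j,\qquad \Phi_n=\Phi(u_n),\tag{7}$$

*with locally uniform convergence.*

*Proof.* Write $h_n=h_{q_n}$. Since $h_n\gamma\to\gamma$, characteristic functions show that $q_n\to\gamma$ weakly. Thus Lemma 4 applies uniformly in $n$ and gives the first bound.

The Lebesgue densities of $h_n\gamma$ are uniformly Lipschitz. Their geometric convergence in $L^1$ therefore implies geometric convergence in the supremum norm. For some $b>0$ it follows that $|1/h_n-1|\le Ce^{-cn}$ on $B_{b\sqrt n}$. Now

$$g_{q_n}(y)-1=\int M(x,y)\big(1/h_n(x)-1\big)\gamma(dx).\tag{8}$$

The ball $B_{b\sqrt n}$ contributes $O(e^{-cn})$. By (5), its complement contributes at most $C\int_{|x|>b\sqrt n}e^{C\langle y\rangle|x|}\gamma(dx)$. This is $O(e^{-cn})$ when $|y|/\sqrt n$ is small, which proves the second bound.

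Finally, $q_N=q_n\exp(-\sum_{n\le j<N}\Phi_j)$. Test against continuous functions of compact support and let $N\to\infty$. ∎

An excess of mass at time $n$ forces larger excesses, further out, at earlier times. Total mass one limits this growth.

**Lemma 9** (Backward amplification). *Let $L=\lceil2e/\alpha^2\rceil$. Let $i\ge0$ and $n\ge iL$ be integers, and let $A\ge1$. Suppose $\sum_{j\ge n-iL}\Phi_j^-\le A$ on $B_R$, where $R=\alpha^{-i-1}|y_0|+1/D$. Then*

$$\log\int_{B(y_0,1)}e^{u_n(y)}dy\le C\big(A+e^{-i}\langle y_0\rangle^2\big),$$

*where $C$ depends only on $\alpha,d$.*

*Proof.* Call the left side $2S$, and put $J_s=B(\alpha^{-s-1}y_0,1/D)$. Since $\alpha/D+1=1/D$, Lemma 5 supplies a constant $C_0>0$ such that

$$\inf_{J_0}\Phi_n\ge2S-C_0,\qquad \inf_{J_{s+1}}\Phi_j\ge\inf_{J_s}u_j-C_0.$$

We may assume $S\ge2(A+C_0)$. We claim that, for $0\le s\le i$,

$$u_j\ge(L/2)^sS\quad\text{on }J_s,\qquad n-iL\le j\le n-sL.$$

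For $s=0$, (7) gives $u_j\ge\Phi_n-A\ge S$. Assume the claim for some $s<i$, and let $n-iL\le j\le n-(s+1)L$. On $J_{s+1}$, at least $L$ terms of the series for $u_j$ are at least $(L/2)^sS-C_0$. The other terms sum to at least $-A$. Hence

$$u_j\ge L\big((L/2)^sS-C_0\big)-A\ge(L/2)^{s+1}S,$$

which proves the claim.

Since $q_{n-iL}(J_i)\le1$, we obtain $(L/2)^iS\le-\log\gamma(J_i)\le C\alpha^{-2i}\langle y_0\rangle^2$. The choice of $L$ finishes the proof. ∎

**Proposition 10** (Polynomial envelope). *There is $m_0\ge2$ such that, for all $n$ and $y$,*

$$|\Phi_n(y)|+|u_n(y)|\le Ce^{-cn}\langle y\rangle^{m_0}.$$

*Proof. Step 1 (Lower bound).* For $|y|\le c\sqrt n$ use Lemma 8. For larger $|y|$ use Lemma 5(b) with $\ell=D|y|/2$. If this $\ell$ is below one, then $n$ and $y$ are bounded and Lemma 8 again suffices. In all cases,

$$\Phi_n^-(y)\le\sup_{B_{\theta|y|}}u_n^-+Ce^{-cn}.$$

For small $c$, the quantity $K(R)=\sup_ne^{cn}\sup_{B_R}\Phi_n^-$ is finite by Lemma 8. By (7) it satisfies $K(R)\le CK(\theta R)+C$, so it grows at most polynomially. Thus $\Phi_n^-\le Ce^{-cn}\langle y\rangle^m$ for some $m$.

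*Step 2 (Local mass).* Put $i=\lfloor\varepsilon n\rfloor$ and $R_n=e^{\varepsilon n/2}$. For small $\varepsilon>0$, Step 1 shows that Lemma 9 applies to every $|y_0|\le R_n$ with a constant $A$. Therefore $\int_{B(y_0,1)}e^{u_n}dy\le C$ for these $y_0$.

*Step 3 (Upper bound).* Let $c\sqrt n\le|y|\le\alpha R_n/4$. Split $\mathcal Ge^{u_n}(y)$ over the regions

$$|y'|\le\theta|y|,\qquad \theta|y|<|y'|\le R_n,\qquad |y'|>R_n.$$

The second contributes at most $Ce^{-c|y|^2}$ by Step 2. The third contributes at most $Ce^{-cR_n^2}$ by (4). Hence (3) gives

$$\Phi_n^+(y)\le\sup_{B_{\theta|y|}}u_n^++Ce^{-cn}\langle y\rangle^3.$$

The two bounds of Lemma 8 extend this inequality to $|y|<c\sqrt n$ and to $|y|>\alpha R_n/4$. The argument of Step 1, now with $K(R)\le CK(\theta R)+C\langle R\rangle^3$, bounds $\Phi_n^+$. Summing (7) bounds $u_n$. ∎

## V. Profiles and the Selection Rule

The polynomial envelope makes the nonlinear term small in $L^2(\gamma)$, so a single eigenspace dominates. One-sided locality then extends the lower half of this expansion to infinity. Put

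$$\lambda=\limsup_{n\to\infty}\|u_n\|_2^{1/n}<1.$$

Theorem 14 will show that $\lambda=0$ only when $q_0=\gamma$.

### A. Existence of a Profile

Write $N_n=\Phi_n-\mathcal Gu_n$, so that

$$u_{n+1}=(I-\mathcal G)u_n-N_n.\tag{9}$$

Fix $\varepsilon>0$ so small that $|u_n|\le Ce^{-\varepsilon n}$ on $B_{r_n}$, where $r_n=e^{\varepsilon n}$. Lemma 6, (4) and Proposition 10 give, for large $n$,

$$|N_n(y)|\le\begin{cases}Ce^{-\varepsilon n}\,\mathcal G|u_n|(y)+Ce^{-cr_n^2},&|y|\le\alpha r_n/4,\\ C\langle y\rangle^{m_0},&|y|>\alpha r_n/4.\end{cases}\tag{10}$$

**Theorem 11** (Profile). *If the trajectory converges geometrically and $\lambda>0$, it has a profile $H\in\mathcal H_k$ with $\mu_k=\lambda$. Moreover,*

$$D_{\rm KL}(\gamma\|q_n)\sim\tfrac12\|H\|_2^2\mu_k^{2n},\qquad \|e^{u_n}-1\|_1\sim\|H\|_1\mu_k^n.$$

*Proof.* By (10), $\|N_n\|_2\le Ce^{-\varepsilon n}\|u_n\|_2+Ce^{-cr_n^2}=O(\nu^n)$ for some $\nu<\lambda$. Increase $\nu$ so that $[\nu,\lambda)$ contains no $\mu_j$. Split (9) over the spectral subspaces on which $I-\mathcal G$ is below $\nu$, above $\lambda$, and equal to $\lambda$.

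On the first subspace, summing forward gives $u_n=O(\nu^n)$. On the second, $(I-\mathcal G)^{-1}$ has norm below $1/\lambda$, so

$$u_n=\sum_{j\ge n}(I-\mathcal G)^{n-j-1}N_j=O(\nu^n).$$

On the third, $\lambda^{-n}u_n$ has a limit $H$, with error $O((\nu/\lambda)^n)$. The definition of $\lambda$ forces $H\ne0$. This proves (2).

For the last assertions, write $D_{\rm KL}(\gamma\|q_n)=\int(e^{u_n}-1-u_n)\,d\gamma$, and expand both integrands on $B_{r_n}$. The complement contributes $O(e^{-cr_n^2})$ by Lemma 4 and Proposition 10. ∎

### B. Propagation to Infinity

**Lemma 12** (Global lower bound). *Suppose (2) holds with $k\ge1$ and $H\in\mathcal H_k$, allowing $H=0$. Write $\mu=\mu_k$. There is $\nu<\mu$ such that, for all sufficiently large $m$,*

$$\|u_n-\mu^nH\|_{(m)}=O(\nu^n).\tag{11}$$

*For all large $n$ and all $y$, both $\mu^{-n}u_n(y)$ and $\alpha^{-k}\mu^{-n}\Phi_n(y)$ are at least*

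$$H^{\rm top}(y)-\frac Cn|y|^k-C\langle y\rangle^{k-1}.\tag{12}$$

*Proof. Step 1.* Increase $\nu$ in (2) so that $\nu\ge e^{-\varepsilon}\mu$, and put $\delta_n=\|u_n-\mu^nH\|_{(m)}$. For large $m$, (10) gives

$$\|N_n\|_{(m)}\le Ce^{-\varepsilon n}(\delta_n+\mu^n)+Cr_n^{m_0-m}\le Ce^{-\varepsilon n}\delta_n+C\nu^n.$$

By (9), (2) and Lemma 7, $\delta_{n+1}\ge(1-3\alpha^m)\delta_n-C\nu^n$ for large $n$. Proposition 10 gives $\delta_n=O(e^{-cn}+\mu^n)$, with $c$ independent of $m$. Take $m$ so large that $1-3\alpha^m>\max(e^{-c},\mu)$. Iterating yields

$$\delta_n\le C\sum_{j\ge n}(1-3\alpha^m)^{n-j-1}\nu^j=O(\nu^n).$$

*Step 2.* Since $\Phi_j=u_j-u_{j+1}$, Step 1 gives $\Phi_j=\alpha^k\mu^jH+O(\nu^j\langle y\rangle^m)$. Hence

$$K_n(R)=\sup_{j\ge n}\ \sup_{|y|\le R}\big(H^{\rm top}(y)-\alpha^{-k}\mu^{-j}\Phi_j(y)\big)^+$$

is finite, and the pairs with $|y|\le j^2$ contribute at most $C\langle R\rangle^{k-1}$. Also, since $1-\mu=\alpha^k$, (7) implies

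$$u_j\ge\mu^j\big(H^{\rm top}-K_n(R)\big)\quad\text{on }B_R,\qquad j\ge n.$$

For $j^2<|y|\le R$, apply Lemma 5(b) with $\ell=\sqrt R$. Its error is at most $Ce^{-cj^2}\le C\mu^j$. On $B(\alpha y,\sqrt R)$ we have $H^{\rm top}\ge\alpha^kH^{\rm top}(y)-CR^{k-1/2}$. Therefore, for $R>n^2$,

$$K_n(R)\le\alpha^{-k}K_n(R')+CR^{k-1/2},\qquad R'=\alpha R+\sqrt R.$$

In terms of $\kappa(R)=K_n(R)/R^k$, this gives

$$\kappa(R)\le(1+CR^{-1/2})\kappa(R')+CR^{-1/2}.$$

For large $n$ we have $R'\le\theta R$. Iterate until the radius lies in $[\alpha n^2,n^2]$, where $\kappa\le C/n^2$. The successive values of $R^{-1/2}$ sum to at most $C/n$. Thus $K_n(R)\le CR^k/n+C\langle R\rangle^{k-1}$ for all $R$, which proves (12). ∎

**Theorem 13** (Selection rule). *If a geometrically convergent BA trajectory has profile $H\in\mathcal H_k$ with $k\ge3$, then $H^{\rm top}\le0$ on $\mathbb R^d$. In particular, $k$ is even.*

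*Proof.* Otherwise $H^{\rm top}(y)\ge c|y|^k$ on a nonempty open cone. Fix a large $n$. By (12), $u_n(y)\ge c'\mu_k^n|y|^k$ for large $y$ in this cone, with $c'>0$. Since $k\ge3$, this contradicts $\int e^{u_n}d\gamma=1$. A nonzero form of odd degree takes both signs, so $k$ is even. ∎

## VI. Gaussian Rigidity

Gaussian initial laws attain the two fastest rates. No other initial law matches or exceeds them.

**Theorem 14** (Rigidity). *For a geometrically convergent BA trajectory, $\lambda\le\mu_2$ if and only if $q_0$ is Gaussian. Moreover, $\lambda=0$ only if $q_0=\gamma$.*

*Proof.* Appendix A shows that $\lambda\le\mu_2$ forces $q_0$ to be Gaussian. The remaining assertions follow from Lemma 2. ∎

Many familiar initial laws lie outside the geometric regime altogether.

**Corollary 15.** *Let $d=1$. If a non-Gaussian $q_0$ has a geometrically convergent trajectory, then $d\gamma/dq_0$ extends to an entire function with infinitely many zeros. This excludes Laplace laws, Student laws, and non-Gaussian finite mixtures of Gaussian laws.*

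*Proof.* For complex $y$, the modulus of the left side of (5) is at most $C\exp(C\langle y\rangle|x|+C|y|^2)$. So $g_{q_n}$ is entire of order at most two, and (8) is $O(e^{-cn})$ on compact subsets of $\mathbb C$. Hence $e^{-u_0}=\prod_ng_{q_n}$ is entire.

If this product has finitely many zeros, then $g_{q_n}$ has none for large $n$. Hadamard's factorisation theorem makes $\Phi_n$, and hence $u_n$, a polynomial of degree at most two. Lemma 2 and Theorem 14 then make $q_0$ Gaussian. ∎

## VII. The Attainable Rates

It remains to construct trajectories in the permitted directions. The same construction applies to the damped map, where the sign condition is unnecessary.

**Theorem 16** (Realisation).

*(A) Let $k\ge4$ be even, and let $H\in\mathcal H_k$ satisfy $H^{\rm top}(y)<0$ for $y\ne0$. For every sufficiently small $t>0$, there is a geometrically convergent BA trajectory with profile $tH$ such that*

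$$dq_0/d\gamma\le e^{Ct},\qquad D_{\rm KL}(\gamma\|q_0)\le Ct.$$

*(B) Let $0<\tau<1$, $k\ge1$ and $H\in\mathcal H_k\setminus\{0\}$. For every sufficiently small $t>0$, there are probability measures $q_n=e^{u_n}\gamma$ such that*

$$q_{n+1}=(1-\tau)q_n+\tau\mathcal Tq_n,\qquad \|u_n-t(1-\tau\alpha^k)^nH\|_2=O(\nu^n)$$

*for some $\nu<1-\tau\alpha^k$.*

The proof is in Appendix B.

**Corollary 17** (Exact set of KL factors). *For the BA iteration, put $\Lambda(q_0)=\limsup_nD_{\rm KL}(\gamma\|q_n)^{1/n}$. In every dimension, the values of $\Lambda$ in $(0,1)$ are exactly*

$$(1-\alpha)^2,\quad(1-\alpha^2)^2,\quad(1-\alpha^4)^2,\quad(1-\alpha^6)^2,\quad\dots$$

*Each occurs with $D_{\rm KL}(\gamma\|q_0)$ arbitrarily small. One has $\Lambda(q_0)=0$ only for $q_0=\gamma$, and $\Lambda(q_0)\ge(1-\alpha^4)^2$ for every non-Gaussian $q_0$.*

*Proof.* If $\Lambda(q_0)<1$, the trajectory converges geometrically, and Theorems 11, 13 and 14 apply. Small translations and dilations of $\gamma$ give the first two values, by the recursions in Lemma 2. For even $k\ge4$, use Theorem 16(A) with $H=-\sum_{i=1}^d\mathrm{He}_k(y_i)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. ∎

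## VIII. Conclusion

**Summary of results.** For an isotropic Gaussian source with $\beta>1/(2\sigma^2)$, the geometric rates of the BA iteration are $1-\alpha$ and $1-\alpha^k$ for even $k\ge2$. The first two characterise Gaussian initial laws. In dimension one the asymptotic directions are also completely determined: they are $\pm\mathrm{He}_1$, $\pm\mathrm{He}_2$ and $-\mathrm{He}_4,-\mathrm{He}_6,\dots$

**Relation to prior work.** The relaxation kernel of [3] accounts for every geometric rate. However, it supplies no uniform local factor for this source, and infinitely many of its eigenvalues are the rate of no trajectory. Every Euler discretisation of the BA flow with step size in $(0,1)$ realises all the Hermite directions, so the selection rule cannot be read from the linearisation.

**Open questions.** For $d\ge2$, we have not decided which profiles with nonpositive but degenerate leading forms occur. This does not affect the set of rates. Subgeometric trajectories, anisotropic sources and the continuous-time flow are not classified here.

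## Appendix A. Proof of Gaussian Rigidity

Assume $\lambda\le\mu_2$. Then (2) holds with $k=2$, where $H=0$ if $\lambda<\mu_2$. We show that the non-quadratic part of $u_n$ cannot decay this fast unless it vanishes.

### A Quadratic Envelope

Lemmas 8 and 12 give $\Phi_n^-\le C\mu_2^n\langle y\rangle^2$. Apply Lemma 9 with $i=\lfloor\varepsilon n\rfloor$, for a small $\varepsilon>0$, and with $A=1+C\mu_2^{n/2}\alpha^{-2i}\langle y_0\rangle^2$. For every $y_0$,

$$\log\int_{B(y_0,1)}e^{u_n}dy\le C+Ce^{-cn}\langle y_0\rangle^2.$$

By (3), $\Phi_n\le C+Ce^{-cn}\langle y\rangle^2$ for large $n$. Combine this with Proposition 10, using $\min(1,s)\le s^{2/m_0}$. With a smaller $c$, we obtain $\Phi_n\le Ce^{-cn}\langle y\rangle^2$. Therefore $|u_n|\le Ce^{-cn}\langle y\rangle^2$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most two. Put $p_n=\Pi u_n$ and $w_n=u_n-p_n$. Then

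$$|p_n|+|w_n|\le\varepsilon_n\langle y\rangle^2,\qquad\varepsilon_n\to0.$$

Fix $m$ so large that (11) holds and $1-5\theta^m>\mu_3$. Both $e_n=\|w_n\|_2$ and $\delta_n=\|w_n\|_{(m)}$ are $O(\mu_2^n)$.

### Linearisation about a Gaussian

For large $n$, $\Phi(p_n)$ is a polynomial of degree at most two. Define Markov operators

$$P_nf=\frac{P(e^{p_n}f)}{Pe^{p_n}},\qquad P_n'f=\frac{P(f/Pe^{p_n})}{P(1/Pe^{p_n})},\qquad\mathcal G_n=P_n'P_n.$$

Completing squares shows that $\mathcal G_nf(y)=\mathbb Ef(A_ny+\xi_n)$. Here $A_n\to\alpha I$, and $\xi_n$ is Gaussian, with mean tending to zero and covariance tending to $(1-\alpha^2)I$.

Put $\Delta_n=\Phi(u_n)-\Phi(p_n)=-\log P_n'(1/P_ne^{w_n})$. Jensen's inequality gives

$$-\log\mathcal G_ne^{-w_n}\le\Delta_n\le\log\mathcal G_ne^{w_n}.\tag{13}$$

For $y'=A_ny+\xi$ and large $n$, either $|y'|\le\theta|y|$ or $|y'|\le C|\xi|$. Thus

$$|w_n(y')|\le\delta_n\langle\theta y\rangle^m+C\min\big(\delta_n\langle\xi\rangle^m,\ \varepsilon_n\langle\xi\rangle^2\big).$$

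Insert this in (13), and apply $e^s\le1+se^s$ to the second term. We obtain

$$|\Delta_n(y)|\le\delta_n\big(\langle\theta y\rangle^m+C\big).\tag{14}$$

We also have $|e^{\pm w_n}-1\mp w_n|\le\delta_n^2\langle y\rangle^{2m}e^{\varepsilon_n\langle y\rangle^2}$. Together with (13) and the convergence of the Gaussian kernels, this gives $|\Delta_n-\mathcal Gw_n|\le o(1)\delta_n$ on compact sets. Using (14) outside a large ball, we conclude that for large $n$,

$$\|\Delta_n-\mathcal Gw_n\|_2\le o(1)\delta_n,\qquad\|\Delta_n-\mathcal Gw_n\|_{(m)}\le3\theta^m\delta_n.\tag{15}$$

### The Non-Quadratic Part Vanishes

By (1),

$$w_{n+1}=(I-\mathcal G)w_n-(I-\Pi)(\Delta_n-\mathcal Gw_n).$$

Only Hermite degrees at least three occur in $w_n$. From (15) and Lemma 7,

$$e_{n+1}\ge\mu_3e_n-o(1)\delta_n,\qquad\delta_{n+1}\ge(1-5\theta^m)\delta_n-Ce_n.$$

Choose $\eta>0$ with $\mu_3-C\eta>\mu_2$. For all large $n$,

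$$e_{n+1}+\eta\delta_{n+1}\ge(\mu_3-C\eta)(e_n+\eta\delta_n).$$

This is compatible with $e_n+\eta\delta_n=O(\mu_2^n)$ only if $w_n=0$. Hence $q_n$ is Gaussian for all large $n$.

### Return to Time Zero

Suppose $q_{n+1}$ is Gaussian. The measure

$$\pi(dx,dy)=\frac{M(x,y)e^{u_n(y)}}{h_{q_n}(x)}\,\gamma(dx)\gamma(dy)$$

couples $\gamma$ and $q_{n+1}$. There is a non-degenerate Gaussian coupling $\pi'$ of these laws whose log-density has the same mixed term $\rho\,x\cdot y/D$. To construct it, diagonalise the covariance of $q_{n+1}$. In a coordinate with standard deviation $s$, choose the correlation $r\in(0,1)$ so that $r/(1-r^2)=s\rho/D$.

Now $\log(d\pi/d\pi')=a(x)+b(y)$, where $a$ and $b$ have polynomial growth. Since the marginals agree,

$$D_{\rm KL}(\pi\|\pi')+D_{\rm KL}(\pi'\|\pi)=\int\big(a(x)+b(y)\big)\,d(\pi-\pi')=0.$$

Thus $\pi=\pi'$, and $u_n$ is a polynomial of degree at most two. Backward induction shows that $q_0$ is Gaussian. ∎

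## Appendix B. Proof of the Realisation Theorem

We solve (7) by a fixed-point argument on whole trajectories. Degrees below $k$ are propagated forward from time zero, and the other degrees backward from infinity. We first prove part (A).

### The Trial Set

Write $\mu=\mu_k$, and choose $\eta\in(0,1/4)$ with $\mu^{1+3\eta}>\mu_{k-1}$. Fix $C_1,c_1>0$ with $H\le C_1-2c_1\langle y\rangle^k$. We will choose $A$ large, $\delta$ small, and then $t$ small. Constants without subscripts are independent of these three parameters. Define

$$t_n=t\mu^n,\qquad s_n(y)=t_n\langle y\rangle^k,\qquad R_n=(\delta/t_n)^{1/k}-1,$$

so that $B_{R_n}=\{s_n\le\delta\}$.

In this appendix, $\Pi$ projects onto polynomials of degree below $k$. Fix a linear map $E$ from these polynomials into $C_c(\mathbb R^d)$ with $\Pi E=I$. Such a map exists because $p\mapsto\Pi(\chi p)$ is positive definite for any nonzero, nonnegative $\chi\in C_c(\mathbb R^d)$.

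Let $\mathcal K$ consist of the sequences $(u_n)_{n\ge0}$ of continuous functions for which, with $w_n=u_n-t_nH$,

$$\begin{aligned}
&\text{(K1)}\quad\|\Pi w_n\|_2\le t_n^{1+3\eta},&&\text{(K2)}\quad\|w_n\|_2\le t_n^{1+2\eta},\\
&\text{(K3)}\quad|w_n|\le s_n^{1+\eta}\ \text{ on }B_{R_n},\qquad&&\text{(K4)}\quad-A\langle y\rangle^3\le u_n\le At_n\ \text{ on }\mathbb R^d.
\end{aligned}$$

This set is convex and closed in the product topology of locally uniform convergence. It contains the sequence obtained by truncating $t_nH$ to $[-1,1]$.

Let $(u_n)\in\mathcal K$, and put $\Phi_n=\Phi(u_n)$ and $N_n=\Phi_n-\mathcal Gu_n$. We have $|u_n|\le Cs_n\le1$ on $B_{R_n}$, and $e^{u_n}\le2$ everywhere. So Lemmas 4 and 6 apply.

For $|y|\le R_n$, the region outside $B_{R_n}$ contributes at most $C_Ae^{-cR_n^2}$ to each of $\mathcal G|u_n|(y)$, $\mathcal G|w_n|(y)$ and $\mathcal Ge^{u_n}(y)$. The same bound holds for its contribution to $\|N_n\|_2$. For small $t$, these tail terms are at most $t_n^2$ for every $n$. Consequently,

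$$|\Phi_n|\le C\langle y\rangle^2,\qquad|N_n|\le Cs_n^2\ \text{ on }B_{R_n},\qquad\|N_n\|_2\le Ct_n^2.\tag{16}$$

### The Fixed-Point Map

Define

$$S_n=\sum_{j\ge n}\Phi_j,\qquad a_0=0,\qquad a_{n+1}=(I-\mathcal G)a_n-\Pi N_n,$$

$$u_n^\sharp=S_n+E(a_n-\Pi S_n).$$

Since $|\Phi_j|\le Cs_j$ on $B_{R_j}$ and $\|\Phi_j\|_2\le Ct_j$, the series converges locally uniformly and in $L^2(\gamma)$, uniformly over $\mathcal K$. Because $1-\mu=\alpha^k$,

$$S_n-t_nH=\sum_{j\ge n}(\mathcal Gw_j+N_j).\tag{17}$$

We verify that $(u_n^\sharp)\in\mathcal K$.

*Condition (K1).* We have $\Pi u_n^\sharp=a_n$ and

$$\|a_n\|_2\le C\sum_{j<n}\mu_{k-1}^{n-1-j}t_j^2\le Ct^{1-3\eta}t_n^{1+3\eta}\le t_n^{1+3\eta}.$$

By (17), $\|\Pi S_n\|_2\le Ct_n^{1+3\eta}$. Hence

$$\sup|u_n^\sharp-S_n|\le Ct_n^{1+3\eta}.\tag{18}$$

*Condition (K2).* Use $\|\mathcal Gw_j\|_2\le\alpha^k\|w_j\|_2+\|\Pi w_j\|_2$ in (17). This gives

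$$\|u_n^\sharp-t_nH\|_2\le\Big(\frac{1-\mu}{1-\mu^{1+2\eta}}+Ct^\eta\Big)t_n^{1+2\eta}\le t_n^{1+2\eta}.$$

*Condition (K3).* Apply Lemma 7 to $w_j\mathbf 1_{B_{R_j}}$, with $m=k(1+\eta)$ and $\varepsilon=\alpha^k-\alpha^m$. Together with (16), it gives

$$|\mathcal Gw_j|+|N_j|\le\big(\alpha^k+Ct^\eta+C\delta^{1-\eta}\big)s_j^{1+\eta}\quad\text{on }B_{R_j}.$$

Sum over $j\ge n$, and note that $\alpha^k/(1-\mu^{1+\eta})<1$. For small $\delta$ and $t$, both $S_n-t_nH$ and $u_n^\sharp-t_nH$ satisfy (K3).

*Condition (K4).* On $B_{R_n}$, the preceding bound gives $|S_n|,|u_n^\sharp|\le1$. If $\delta^\eta\le c_1$, it also gives

$$\max(S_n,u_n^\sharp)\le C_1t_n-c_1s_n.\tag{19}$$

So (K4) holds there for large $A$.

For $|y|>R_n$, let $n'>n$ be the first index with $|y|\le R_{n'}$. Then $n'-n\le C\log(2\langle y\rangle)$ and $s_{n'}(y)>\mu\delta$. Write

$$S_n(y)=\sum_{n\le j<n'}\Phi_j(y)+S_{n'}(y).\tag{20}$$

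By (16) and (18), $u_n^\sharp(y)\ge-C\langle y\rangle^3$, which suffices for large $A$. By (3), $\Phi_j\le At_j$. Applying (19) at time $n'$ therefore gives

$$u_n^\sharp(y)\le\frac{At}{1-\mu}+Ct-c_1\mu\delta<0$$

for small $t$. This proves (K4), the only one of the four verifications that uses the sign of $H^{\rm top}$.

### Assembly of Part (A)

The map $(u_n)\mapsto(u_n^\sharp)$ is continuous by (5), (K4), dominated convergence and the uniform convergence of the series. Its image is relatively compact by the Lipschitz bound in Lemma 4 and the Arzelà–Ascoli theorem. The Schauder–Tychonoff theorem gives a fixed point in $\mathcal K$.

At this point $\Pi u_n=a_n$, so $a_n-a_{n+1}=\Pi\Phi_n$. Since $a_n\to0$, we have $a_n=\Pi S_n$. The correction term vanishes, and $u_{n+1}=u_n-\Phi(u_n)$.

By (1), $q_n=e^{u_{n+1}}\gamma$ is a BA trajectory of probability measures. It has profile $t\mu H$ by (K2). Also $dq_0/d\gamma\le e^{At}$ and $D_{\rm KL}(\gamma\|q_n)\le\|u_{n+1}\|_2\le Ct_n$, so it converges geometrically. Renaming $t\mu$ as $t$ proves (A).

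### Part (B): Damped Steps

Replace $\Phi$ and $\mathcal G$ by

$$\Phi^\tau(u)=-\log\Big(\frac{1-\tau}{\int e^ud\gamma}+\tau e^{-\Phi(u)}\Big),\qquad\mathcal G^\tau u=\tau\mathcal Gu+(1-\tau)\int u\,d\gamma.$$

The measure $e^{u-\Phi^\tau(u)}\gamma$ always has mass one. It is the damped iterate of $e^u\gamma$ whenever the latter has mass one. The operator $I-\mathcal G^\tau$ vanishes on constants and equals $1-\tau\alpha^j$ on $\mathcal H_j$ for $j\ge1$. Use these numbers in place of the $\mu_j$, and replace (K4) by

$$-A\langle y\rangle^3\le u_n\le A\log(2\langle y\rangle).$$

The truncated sequence still belongs to the trial set. Since $e^{u_n}$ grows at most polynomially, the tail terms remain at most $t_n^2$, and

$$\int e^{u_n}d\gamma=1+\int u_n\,d\gamma+O(t_n^2)\in[1/2,2].$$

Lemmas 4 and 6, followed by a Taylor expansion of the logarithm, give (16) for $\Phi^\tau$ and $\mathcal G^\tau$.

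The verifications of (K1)–(K3) now hold with $\tau\alpha^k=1-\mu$ in place of $\alpha^k$. The additional term $(1-\tau)\int w_j\,d\gamma$ is $O(t_j^{1+3\eta})$ by (K1). The lower bound in (K4) is unchanged.

For the upper bound, $\Phi^\tau(u_j)\le\log(2/(1-\tau))$. The sum in (20) has at most $C\log(2\langle y\rangle)$ terms, so $u_n^\sharp\le C\log(2\langle y\rangle)$, whatever the sign of $H^{\rm top}$. The fixed-point argument and the shift of the time index then apply as in part (A). ∎
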